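# Worst-case size of Lagrange multiplier type tests for cross-sectional independence in large panels with weakly exogenous regressors

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how far the robustness of the Lagrange multiplier test of cross-sectional independence to weak exogeneity extends. We study heterogeneous panels with $T$ periods, $n=O(T)$ units, $n\to\infty$, and at most $k$ regressors per unit, where $2\le k=o(T)$. The errors are independent with bounded sixth moments. The regressors are predetermined, and their Gram matrices stabilize uniformly over units. The test is asymptotically valid for every such design if $k^2n/T\to0$, and under normal errors this condition is also necessary. When $k\to\infty$ and $k^2n/T\to\kappa^2\in(0,\infty)$, we find the exact range of the null mean shift. It is $\{0\}$ under strict exogeneity, $[0,\kappa^2/8]$ under feedback within units, and $[-\kappa,\mu(\kappa)]$ under general feedback. Here $\mu(\kappa)$ is the ground state energy of a vector spin glass. It behaves like $\kappa$ for small $\kappa$ and equals $\kappa^2/8+P_*\kappa+O(1)$ for large $\kappa$, where $P_*$ is the Parisi constant.

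*Keywords:* Cross-sectional dependence, Large panels, Weak exogeneity, Many regressors, Size distortion, Spin glass

## 1 Introduction

Tests of cross-sectional independence are applied to regression residuals, and in most panels the regressors respond to past shocks. Such feedback makes part of each fitted error predictable. The predictable parts of different units can line up, so residuals may look dependent when the errors are independent. It is therefore important to know how much distortion weak exogeneity permits.

The Lagrange multiplier ($LM$) test of Breusch and Pagan (1980) sums the squared residual correlations. Pesaran (2004) rescaled it for large $n$. Pesaran, Ullah and Yamagata (2008) and Baltagi, Feng and Kao (2012) corrected its centering. Limit theorems with $n$ and $T$ growing together were obtained by Bailey, Jiang and Yao (2021) for normal regressors and errors, and by Feng, Jiang, Liu and Xiong (2022) for nonrandom regressors. Halunga, Orme and Yamagata (2017) gave a heteroskedasticity robust version for dynamic panels with $n^2/T\to0$. Recent work treats heavy tails (Chen, Pan and Wang, 2026) and serial correlation (Hounyo, Kao and Kim, 2026).

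Our starting point is Huang, Li and Yao (2023). They state that their version of the statistic, $RLM$, is asymptotically standard normal when $n/T\to c\in(0,\infty)$ and $k$ is fixed. They ask only that the regressors be weakly exogenous, with a convergent Gram matrix and negligible leverage.

Two other papers are close in spirit. Mikusheva and Sølvsten (2023) show that linear feedback and many regressors bias least squares in a single time series. Juodis and Reese (2022) show that estimating period-specific parameters invalidates Pesaran's $CD$ test. We know of no earlier work that finds the validity threshold or the worst-case size of the $LM$ test over weakly exogenous designs.

This paper has two main results, both under Assumptions 1–3 below. The first is the threshold. With $\kappa_T=k\sqrt{n/T}$, the test is valid for all admissible designs if $\kappa_T\to0$. Under normal errors it is valid for all of them only in that case. In particular, the proportional regime lies just outside the region of uniform validity, and Theorem 1 of Huang, Li and Yao (2023) needs a further condition on the regressors.

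The second result is the exact worst-case size when $k\to\infty$ and $\kappa_T\to\kappa\in(0,\infty)$, a regime in which $n/T\to0$. As far as the statistic is concerned, feedback adds $k/(2T)$ times a correlation matrix to the sample correlations. We construct regressors that add any prescribed correlation matrix, even one chosen after almost all the errors have been seen. The least favourable choice solves a spin glass problem whose couplings are the sample covariances of the errors. At $\kappa=1$, a nominal 5% test has limiting size 5% under strict exogeneity. Its worst-case size is 6.4% under feedback within units and about 26% to 30% under general feedback.

Section 2 recalls the tests. Section 3 gives the threshold and the worst-case size. Section 4 treats panels beyond the threshold, Section 5 constructs the least favourable designs, and Section 6 concludes. Proofs are in the Appendix.

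**Notations.** We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_1$ for the trace norm. Also $\langle\mathbf X,\mathbf Y\rangle=tr(\mathbf X'\mathbf Y)$, and $\mathrm{off}(\mathbf X)$ is $\mathbf X$ with its diagonal set to zero. The set of $n\times n$ correlation matrices is $\mathcal E_n$. The standard normal distribution function is $\Phi$, and $z_\alpha=\Phi^{-1}(1-\alpha)$. The letter $K$ denotes constants that do not depend on $n,T,k$.

## 2 Existing tests based on residual correlations

Consider the model
$$y_{it}=\mathbf x_{it}'\boldsymbol\beta_i+\sigma_iv_{it},\qquad i=1,\dots,n,\quad t=1,\dots,T,$$
where $\sigma_i>0$ and $\mathbf x_{it}$ has $k_i\le k$ coordinates, the first equal to one. Let $\hat{\mathbf v}_i\in\mathbb R^T$ be the OLS residual vector of unit $i$. Put $\hat\rho_{ij}=\hat{\mathbf v}_i'\hat{\mathbf v}_j/(\|\hat{\mathbf v}_i\|\|\hat{\mathbf v}_j\|)$ and $\hat{\mathbf R}=(\hat\rho_{ij})$. These correlations are scale free, so we take $\sigma_i=1$.

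The statistic of Huang, Li and Yao (2023) is
$$RLM=\frac{tr(\hat{\mathbf R}^2)-n-\frac{n^2}{T-1}+\frac nT}{2n/T}=\frac1{2n}\sum_{i\ne j}(T\hat\rho_{ij}^2-1)-\frac{n}{2(T-1)}.\tag{1}$$
The test rejects when $RLM>z_\alpha$. The statistics of Pesaran (2004) and Baltagi, Feng and Kao (2012), computed from the same residuals, satisfy
$$CD_{LM}=\sqrt{\frac n{n-1}}\Big(RLM+\frac n{2(T-1)}\Big),\qquad LM_{bc}=CD_{LM}-\frac n{2(T-1)}.\tag{2}$$

When all $k_i=k$, let $\mathbf M_i$ be the residual projection of unit $i$. The statistic of Pesaran, Ullah and Yamagata (2008) is
$$LM_{adj}=\sqrt{\frac2{n(n-1)}}\sum_{i<j}\frac{(T-k)\hat\rho_{ij}^2-\mu_{ij}}{\sigma_{ij}}.$$
Here $\mu_{ij}=tr(\mathbf M_i\mathbf M_j)/(T-k)$ and $\sigma_{ij}^2=a_1[tr(\mathbf M_i\mathbf M_j)]^2+2a_2\,tr[(\mathbf M_i\mathbf M_j)^2]$, with $a_2=3/(T-k+2)^2$ and $a_1=a_2-(T-k)^{-2}$.

## 3 The RLM test under weak exogeneity

### 3.1 The validity threshold

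All results concern the null hypothesis. The data generating process may change with $T$.

**Assumption 1.** $T\to\infty$, $n\to\infty$, $n=O(T)$ and $2\le k=o(T)$.

**Assumption 2.** The $v_{it}$ are mutually independent with mean 0 and variance 1, and $Ev_{it}^6$ is uniformly bounded.

**Assumption 3.**

(i) There is a filtration $(\mathcal F_t)_{t=0}^T$ such that $(v_{1t},\dots,v_{nt})$ is $\mathcal F_t$-measurable and independent of $\mathcal F_{t-1}$, and every $\mathbf x_{it}$ is $\mathcal F_{t-1}$-measurable.

(ii) There are nonrandom positive definite matrices $\mathbf B_i$ with
$$\max_i\Big\|\frac1T\sum_t\mathbf B_i^{-1/2}\mathbf x_{it}\mathbf x_{it}'\mathbf B_i^{-1/2}-\mathbf I\Big\|\overset p\longrightarrow0.$$

A sequence of designs satisfying Assumption 3 is *admissible*. It has *own feedback* if each $\mathbf x_{it}$ is determined by $\mathcal F_0$ and $v_{i1},\dots,v_{i,t-1}$. It is *strictly exogenous* if all regressors are $\mathcal F_0$-measurable. These three classes are nested.

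Assumption 3 is a panel-wide version of Assumption 4(i)–(ii) of Huang, Li and Yao (2023). Our upper bounds do not need their leverage condition, but all our examples satisfy it in the uniform form
$$\max_{i,t}\|\mathbf x_{it}\|/\sqrt T\to0.\tag{3}$$

**Theorem 1.** *Let Assumptions 1 and 2 hold, and put $\kappa_T=k\sqrt{n/T}$.*

*(i) If $\kappa_T\to0$, then $RLM\overset d\to N(0,1)$ for every admissible design.*

*(ii) If $\kappa_T\not\to0$ and the errors are normal, then some admissible design with own feedback satisfies (3) and has $\limsup P(RLM>z_\alpha)>\alpha$.*

**Remark 1.** When $n/T\to c>0$, part (ii) needs no feedback. The regressors $(1,t/T)'$ with normal errors meet the hypotheses of Theorem 1 of Huang, Li and Yao (2023), yet they give $RLM\overset d\to N(c/2,1)$. This shift is already implicit in the mean formula of Pesaran, Ullah and Yamagata (2008). The new case of part (ii) is $n/T\to0$.

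### 3.2 The worst-case size at the threshold

For symmetric $n\times n$ matrices $\mathbf A,\mathbf C$, define
$$J_\kappa(\mathbf A,\mathbf C)=\frac\kappa{2n}\langle\mathbf A,\mathbf C\rangle+\frac{\kappa^2}{8n^2}\|\mathbf C\|_F^2 .$$
Let $\mathbf G$ be an $n\times n$ GOE matrix. Its entries on and above the diagonal are independent centered normals, with variance $1/n$ off the diagonal and $2/n$ on it. Put
$$\mu(\kappa)=\lim_{n\to\infty}E\max_{\mathbf C\in\mathcal E_n}J_\kappa(\mathbf G,\mathbf C).\tag{4}$$

A correlation matrix is the Gram matrix of $n$ unit vectors. Hence (4) is the ground state energy of a Sherrington–Kirkpatrick model with vector spins, with an added reward for lying along a common axis. For spins $\pm1$, the Parisi constant is
$$P_*=\lim_{n\to\infty}\frac1{2n}E\max_{\boldsymbol\sigma\in\{\pm1\}^n}\boldsymbol\sigma'\mathbf G\boldsymbol\sigma.$$
This limit exists (Guerra and Toninelli, 2002) and is determined by the Parisi formula (Talagrand, 2006). Numerically, $P_*\approx0.7632$.

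**Proposition 1.** *The limit (4) exists for every $\kappa>0$, and*
$$\max\Big\{\kappa,\ \frac{\kappa^2}8+P_*\kappa\Big\}\le\mu(\kappa)\le\frac{\kappa^2}8+\min\{\kappa,\ P_*\kappa+18\}.$$

**Theorem 2.** *Let Assumptions 1 and 2 hold, with $k\to\infty$ and $\kappa_T\to\kappa\in(0,\infty)$. For every admissible design,*
$$RLM=Z_T+\Delta_T+o_p(1),$$
*where $Z_T\overset d\to N(0,1)$ depends only on the errors, and the random variable $\Delta_T$ takes values in*

*(i) $[-\kappa,\mu(\kappa)]$ in general;*

*(ii) $[0,\kappa^2/8]$ if the design has own feedback;*

*(iii) $\{0\}$ if the design is strictly exogenous.*

*Conversely, for every number $\Delta$ in the interval (i) or (ii), some design of the corresponding class has $k_i=k$, satisfies (3), and gives $RLM\overset d\to N(\Delta,1)$. The worst-case asymptotic size is therefore exactly $\Phi(\mu(\kappa)-z_\alpha)$ in case (i) and $\Phi(\kappa^2/8-z_\alpha)$ in case (ii).*

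The proof has three stages. Lemmas 2 and 3 show that the estimation effect equals $J_\kappa(\mathbf A,\mathbf C)$ up to a negligible error, where $\mathbf A$ holds the normalized error cross-products and $\mathbf C\in\mathcal E_n$. Lemma 4 shows that feedback can produce any $\mathbf C$. Lemma 5 replaces $\mathbf A$ by $\mathbf G$.

Table 1 evaluates the formulas. For small $\kappa$, feedback across units causes a distortion of order $\kappa$, whereas own feedback causes one of order $\kappa^2$.

**Table 1.** Worst-case asymptotic size (%) of the nominal 5% test

| | $\kappa=0.5$ | $\kappa=1$ | $\kappa=2$ |
|---|---|---|---|
| Strictly exogenous | 5 | 5 | 5 |
| Own feedback | 5.3 | 6.4 | 12.6 |
| General feedback | 12.6–13.3 | 26.0–30.2 | 64.9–80.4 |

Notes: The ranges in the last row come from the bounds in Proposition 1.

#### 3.2.1 Relationship with the $CD_{LM}$, $LM_{bc}$ and $LM_{adj}$ tests

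In the setting of Theorem 2 we have $nk/T\to0$ and $RLM=O_p(1)$. By (2), both $CD_{LM}$ and $LM_{bc}$ equal $RLM+o_p(1)$.

If all $k_i=k$, then $T-2k\le tr(\mathbf M_i\mathbf M_j)\le T$ and $0\le tr[(\mathbf M_i\mathbf M_j)^2]\le T$. Thus $\mu_{ij}=1+O(k/T)$ and $\sigma_{ij}^2=2+O(k/T)$ uniformly, and
$$|LM_{adj}-CD_{LM}|\le\frac{Kk}{nT}\sum_{i\neq j}(T\hat\rho_{ij}^2+1)=O_p(nk/T).$$
Theorem 2 therefore holds for all four statistics. None of these bias corrections removes the distortion.

## 4 Panels beyond the threshold

The next result covers, in particular, the proportional regime $n/T\to c>0$ with a growing number of regressors.

**Theorem 3.** *Let Assumptions 1 and 2 hold, with $\kappa_T\to\infty$. Every admissible design satisfies $RLM\le\{1/8+o_p(1)\}\kappa_T^2$. Some design with own feedback satisfies (3) and has $RLM/\kappa_T^2\overset p\to1/8$. Every strictly exogenous admissible design has $RLM=o_p(\kappa_T^2)$.*

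In the proportional regime with $k\to\infty$, the largest null drift is thus asymptotic to $ck^2/8$. It is attained in a panel whose units, including their regressors, are mutually independent.

## 5 Least favourable designs

Let $k\to\infty$, and let $r=r(T)\ge1$ satisfy $rk=o(T)$. Put
$$\ell=\lceil\sqrt{kT/r}\,\rceil,\qquad\delta=(k/\ell)^{1/4},\qquad T_0=T-(r+2)\ell .$$
Then $\delta\to0$ and $T_0/T\to1$.

Let $\mathbf S$ be an $r\times n$ matrix with unit columns, determined by the errors up to time $T_0$. The correlation matrix to be planted is $\mathbf C=\mathbf S'\mathbf S$. Define a $T\times n$ target matrix $\mathbf P^*$, with entry $p^*_{it}$ in row $t$ and column $i$. Its rows $T_0+1,\dots,T_0+r\ell$ are $\ell$ stacked copies of $\sqrt{k/(2\ell)}\,\mathbf S$, and its other rows are zero. Thus
$$\mathbf P^{*\prime}\mathbf P^*=\frac k2\mathbf C,\qquad|p^*_{it}|\le\delta^2 .$$

The regressors are $\mathbf x_{it}=(1,\sqrt T\,\mathbf z_{it}')'$ with $\mathbf z_{it}\in\mathbb R^{k-1}$, and $\mathbf z_{it}=\mathbf 0$ for $t\le T_0$. After $T_0$ the coordinates are used one at a time, each until its sum of squares reaches one.

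Precisely, at time $t>T_0$ let $a$ be the first coordinate with $\varrho=1-\sum_{s<t}z_{isa}^2>0$. If there is none, set $\mathbf z_{it}=\mathbf 0$. Otherwise let $\chi=\sum_{s<t}z_{isa}v_{is}$, set the other coordinates to zero, and put
$$z_{ita}=\begin{cases}\mathrm{sgn}(p^*_{it}\chi)\,\min\Big\{\dfrac{|p^*_{it}|}{\max(|\chi|,\delta)},\sqrt\varrho\Big\},&t\le T_0+r\ell,\\[2mm]\min\{\delta^2,\sqrt\varrho\},&t>T_0+r\ell,\end{cases}\tag{5}$$
where $\mathrm{sgn}(0)=1$.

The product $z_{ita}\chi$ is essentially the predictable part of the fitted error. The first line of (5) makes it follow the target. The second line completes the Gram matrix.

**Remark 2.** These designs are nonlinear and nonstationary, and their nonconstant regressors are active in a vanishing fraction of the sample. They show what the assumptions allow. We do not claim that a stationary linear model attains the same distortion.

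## 6 Conclusion

Under Assumptions 1–3, the condition $k^2n/T\to0$ guarantees the validity of the $RLM$ test, and it cannot be weakened. At the boundary, with $k\to\infty$, the worst-case size is $\Phi(\mu(\kappa)-z_\alpha)$ for the test and for its usual bias-corrected versions. A validity theorem beyond the threshold must therefore restrict the regressors further.

We have not obtained a closed form for $\mu(\kappa)$, nor the exact worst-case size for fixed $k$ and $n/T\to c>0$. The corresponding problem for the statistic based on $tr(\hat{\mathbf R}^4)$ is also left open.

## Appendix

Assumptions 1 and 2 are in force throughout, and all designs are admissible.

Choose a nonrandom $\eta=\eta_T\to0$ such that the maximum in Assumption 3(ii) is at most $\eta$ on an event $\Omega_T$ with $P(\Omega_T)\to1$. Put $\mathbf u_{it}=\{(1+\eta)T\mathbf B_i\}^{-1/2}\mathbf x_{it}$. Replace it by zero from the first $t$ at which $\sum_{s\le t}\mathbf u_{is}\mathbf u_{is}'\preceq\mathbf I$ would fail. Then $\mathbf u_{it}$ is predictable and
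$$\sum_t\mathbf u_{it}\mathbf u_{it}'\preceq\mathbf I,\qquad\text{so that}\quad\|\mathbf u_{it}\|\le1,\quad\sum_t\|\mathbf u_{it}\|^2\le k.\tag{A.1}$$
This replacement preserves own feedback and strict exogeneity, and it never occurs on $\Omega_T$.

Define
$$\mathbf g_{ij}(t)=\sum_{s\le t}\mathbf u_{is}\mathbf u_{js}',\qquad\mathbf m_{ij}(t)=\sum_{s\le t}\mathbf u_{is}v_{js},\qquad\boldsymbol\xi_i(t)=\mathbf m_{ii}(t).$$
An omitted time argument means $t=T$. We have $\|\mathbf g_{ij}(t)\|\le1$ always, and $\|\mathbf I-\mathbf g_{ii}\|\le2\eta$ on $\Omega_T$. The approximate fitted error and its predictable part are
$$w_{it}=\mathbf u_{it}'\boldsymbol\xi_i,\qquad p_{it}=\mathbf u_{it}'\boldsymbol\xi_i(t-1).$$
Let $\mathbf v_i,\mathbf w_i,\mathbf p_i\in\mathbb R^T$ be the corresponding vectors, and let $\mathbf V,\mathbf W,\mathbf P$ be the $T\times n$ matrices with these columns.

Let $\mathbf v_{\cdot t}=(v_{1t},\dots,v_{nt})'$ and $\mathbf H(t)=(h_{ij}(t))=\sum_{s\le t}\mathrm{off}(\mathbf v_{\cdot s}\mathbf v_{\cdot s}')$. Finally, put
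$$\mathbf A=\frac{\mathbf H}{\sqrt{nT}},\qquad\boldsymbol\Gamma=\frac2k\mathbf P'\mathbf P,\qquad Z_T=\frac1{nT}\sum_t\mathbf v_{\cdot t}'\mathbf H(t-1)\mathbf v_{\cdot t}.$$

The theorems rest on five lemmas.

**Lemma 1.** $Z_T\overset d\to N(0,1)$ *and* $\max_t\|\mathbf H(t)\|=O_p(\sqrt{nT})$.

**Lemma 2.** *If $k\to\infty$ or $\kappa_T\to0$, then $RLM=Z_T+J_{\kappa_T}(\mathbf A,\boldsymbol\Gamma)+o_p(1+\kappa_T^2)$.*

**Lemma 3.** *Let $k\to\infty$.*

*(a) We have $\|\boldsymbol\Gamma\|_F\le n+o_p(n)$, and there is a random $\mathbf C\in\mathcal E_n$ with $J_{\kappa_T}(\mathbf A,\boldsymbol\Gamma)=J_{\kappa_T}(\mathbf A,\mathbf C)+o_p(1+\kappa_T^2)$.*

*(b) Under own feedback, $\kappa_T\langle\mathbf A,\boldsymbol\Gamma\rangle/n=o_p(1+\kappa_T^2)$.*

*(c) Under strict exogeneity, also $\|\boldsymbol\Gamma\|_F=o_p(n)$.*

**Lemma 4.** *The design of Section 5 is admissible, satisfies (3), and has $\|\boldsymbol\Gamma-\mathbf C\|_1=o_p(n)$. It has own feedback if $\mathbf S$ is nonrandom.*

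**Lemma 5.** *If $n/T\to0$, then for fixed $\kappa>0$,*
$$\max_{\mathbf C\in\mathcal E_n}J_\kappa(\mathbf A,\mathbf C)\overset p\to\mu(\kappa),\qquad\min_{\mathbf C\in\mathcal E_n}J_\kappa(\mathbf A,\mathbf C)\overset p\to-\kappa.$$

We repeatedly use two elementary bounds. In the second, $\mathbf C$ and $\tilde{\mathbf C}$ are positive semidefinite.
$$\|\mathbf X'\mathbf X-\mathbf Y'\mathbf Y\|_1\le\|\mathbf X-\mathbf Y\|_F(\|\mathbf X\|_F+\|\mathbf Y\|_F),\tag{A.2}$$
$$|J_\kappa(\mathbf A,\mathbf C)-J_\kappa(\mathbf A,\tilde{\mathbf C})|\le\Big(\frac{\kappa\|\mathbf A\|}{2n}+\frac{\kappa^2\,tr(\mathbf C+\tilde{\mathbf C})}{8n^2}\Big)\|\mathbf C-\tilde{\mathbf C}\|_1.\tag{A.3}$$
For $\mathbf C\in\mathcal E_n$, the map $\mathbf A\mapsto J_\kappa(\mathbf A,\mathbf C)$ is $(\kappa/2)$-Lipschitz in operator norm.

We first establish four auxiliary lemmas.

**Lemma 6.** *Let $\mathbf X,\mathbf Y$ be $N\times n$ matrices such that the pairs $(X_{ti},Y_{ti})$ are independent and centered. Suppose their entries have $L^5$ norms at most $a$ and $b$, respectively. Then $E\|\mathrm{off}(\mathbf X'\mathbf Y)\|\le Kab\sqrt n(\sqrt n+\sqrt N)$.*

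*Proof.* We use Theorem 1.1 of Vershynin (2011). It states that $E\|\mathbf B\mathbf Y\|\le K_\epsilon\|\mathbf B\|(\sqrt m+\sqrt n)$ if $\mathbf B$ is a nonrandom $m\times N$ matrix and $\mathbf Y$ has independent centered entries with $(4+\epsilon)$-th moments at most one.

Let $\boldsymbol\Pi_I$ be the coordinate projection onto a uniformly random subset $I$ of $\{1,\dots,n\}$. Then $\mathrm{off}(\mathbf X'\mathbf Y)=4E_I[\boldsymbol\Pi_I\mathbf X'\mathbf Y\boldsymbol\Pi_{I^c}]$. For fixed $I$, the matrices $\mathbf X\boldsymbol\Pi_I$ and $\mathbf Y\boldsymbol\Pi_{I^c}$ are independent. Apply the theorem conditionally on the former. Then apply it with $\mathbf B=\mathbf I_N$ to bound $E\|\mathbf X\|$. ∎

**Lemma 7.** *Let $\mathbf u_t$ be predictable and satisfy (A.1).*

*(a) For every square integrable vector martingale $\mathbf m(t)$, $\;E\sum_t\{\mathbf u_t'\mathbf m(t-1)\}^2\le E\|\mathbf m(T)\|^2$.*

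*(b) For every $\mathbf b\in\mathbb R^T$, $\;\sum_t(\mathbf u_t'\sum_{s\le t}\mathbf u_sb_s)^2\le8\sqrt k\,\|\mathbf b\|^2$.*

*Proof.* (a) We have $\mathbf u_t'\mathbf m(t-1)=E[\mathbf u_t'\mathbf m(T)\mid\mathcal F_{t-1}]$. Apply Jensen's inequality, sum over $t$ and use (A.1).

(b) Cut time into consecutive blocks, closing a block as soon as its sum of $\|\mathbf u_t\|^2$ reaches $\sqrt k$. There are at most $2\sqrt k$ blocks, and each has sum at most $2\sqrt k$. Split the inner sum according to whether $s$ lies in the block of $t$ or in an earlier one.

By (A.1), the earlier part contributes at most $\|\mathbf b\|^2$ per block to the sum of squares. The within-block part is a block diagonal operator applied to $\mathbf b$. Each of its blocks has squared Frobenius norm at most $tr[(\sum_{\rm block}\mathbf u_t\mathbf u_t')^2]\le2\sqrt k$. Each part therefore has squared norm at most $2\sqrt k\|\mathbf b\|^2$. ∎

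Part (a) gives $E\|\mathbf p_i\|^2\le k$. It also shows that the martingale
$$\|\mathbf m_{ij}\|^2-\sum_t\|\mathbf u_{it}\|^2=\sum_t\{2\mathbf u_{it}'\mathbf m_{ij}(t-1)v_{jt}+\|\mathbf u_{it}\|^2(v_{jt}^2-1)\}\tag{A.4}$$
has variance at most $Kk$. Hence
$$E\|\mathbf m_{ij}\|^4\le Kk^2,\qquad\max_i\|\boldsymbol\xi_i\|^2\le k+O_p(\sqrt{nk})=o_p(T).\tag{A.5}$$

The next lemma telescopes a quadratic form in the scores, in the manner of Lai and Wei (1982). Its second part is the source of the factor $k/2$.

**Lemma 8.** *Put $a_{ijt}=\mathbf u_{it}'\mathbf g_{ij}(t)\boldsymbol\xi_j(t-1)$ and $d_{ijt}=\mathbf u_{it}'\mathbf g_{ij}(t)\mathbf u_{jt}$.*

*(a) For all $i,j$, we have $E\sum_ta_{ijt}^2\le18k^{3/2}$ and*
$$\mathbf w_i'\mathbf w_j=\mathbf p_i'\mathbf p_j+\sum_t(a_{ijt}v_{it}+a_{jit}v_{jt}+d_{ijt}v_{it}v_{jt}).$$

*(b) With $\mathbf N_i=\mathbf I-\mathbf g_{ii}\succeq0$,*
$$\|\mathbf p_i\|^2=\frac12\Big(k_i-tr\,\mathbf N_i^2-\sum_t\|\mathbf u_{it}\|^4\Big)-\boldsymbol\xi_i'\mathbf N_i\boldsymbol\xi_i+U_i,\qquad EU_i^2\le Kk^{3/2}.$$
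*In particular, $\|\mathbf p_i\|^2\le k/2+U_i$ and $E\|\mathbf p_i\|^4\le Kk^2$.*

*Proof.* (a) The identity is the sum over $t$ of the increments of $\boldsymbol\xi_i(t)'\mathbf g_{ij}(t)\boldsymbol\xi_j(t)$, whose final value is $\mathbf w_i'\mathbf w_j$. For the bound, write
$$\mathbf g_{ij}(t)\boldsymbol\xi_j(t-1)=\sum_{s\le t}\mathbf u_{is}p_{js}+\sum_{s<t}\mathbf g_{ij}(s)\mathbf u_{js}v_{js}.$$
Apply Lemma 7(b) to the first sum and Lemma 7(a) to the second. This gives $E\sum_ta_{ijt}^2\le2(8k^{3/2}+k)$.

(b) We have $\|\mathbf w_i\|^2=\|\boldsymbol\xi_i\|^2-\boldsymbol\xi_i'\mathbf N_i\boldsymbol\xi_i$. Combining (a) and (A.4), both with $j=i$, gives
$$\|\mathbf p_i\|^2=\sum_t(\|\mathbf u_{it}\|^2-d_{iit})-\boldsymbol\xi_i'\mathbf N_i\boldsymbol\xi_i+U_i,$$
where
$$U_i=\sum_t\{2(p_{it}-a_{iit})v_{it}+(\|\mathbf u_{it}\|^2-d_{iit})(v_{it}^2-1)\}.$$
The variance bound follows from (a) and $0\le d_{iit}\le\|\mathbf u_{it}\|^2$. To finish, use $\sum_t\|\mathbf u_{it}\|^2=tr\,\mathbf g_{ii}$ and
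$$\sum_td_{iit}=\sum_{s\le t}(\mathbf u_{is}'\mathbf u_{it})^2=\frac12\Big(tr\,\mathbf g_{ii}^2+\sum_t\|\mathbf u_{it}\|^4\Big).\qquad∎$$

The last auxiliary lemma uses Gaussian rounding, as in Briët, de Oliveira Filho and Vallentin (2014) and Montanari and Sen (2016).

**Lemma 9.** *For each $\epsilon>0$ there is a finite set $\mathcal S$ of unit vectors with the following property. For every $n$, every symmetric $\mathbf X$ and every $\mathbf C\in\mathcal E_n$, some $\sigma\in\mathcal S^n$ has a Gram matrix $\mathbf C^\sigma=(\sigma_i'\sigma_j)$ satisfying*
$$|\langle\mathbf X,\mathbf C-\mathbf C^\sigma\rangle|\le\epsilon n\|\mathbf X\|,\qquad\|\mathbf C-\mathbf C^\sigma\|_F\le\epsilon n.$$

*Proof.* Let $\mathbf Y$ have $q$ independent $N(\mathbf 0,\mathbf C/q)$ rows, and denote its columns by $\mathbf y_i$. Then
$$E\|\mathbf Y'\mathbf Y-\mathbf C\|_F^2\le\frac{2n^2}q,\qquad E\langle\mathbf X,\mathbf Y'\mathbf Y-\mathbf C\rangle^2\le\frac{2n^2\|\mathbf X\|^2}q,\qquad E\sum_i(\|\mathbf y_i\|-1)^2\le\frac{2n}q.$$
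By Markov's inequality, in some realization all three quantities are at most four times these bounds.

Let $\mathcal S$ be a finite $q^{-1/2}$-net of the unit sphere of $\mathbb R^q$, and move each $\mathbf y_i$ to a nearest point of $\mathcal S$. This moves $\mathbf Y$ by at most $4\sqrt{n/q}$ in Frobenius norm. By (A.2), it moves $\mathbf Y'\mathbf Y$ by at most $Kn/\sqrt q$ in trace norm. Take $q$ large. ∎

### Proof of Lemma 1

The process $\|\mathbf H(t)\|$ is a submartingale. The second claim thus follows from Lemma 6 and Doob's inequality.

Let $\omega_i(t)=\sum_jh_{ij}(t)^2$. Given $\mathbf v_i$, the terms with $j\ne i$ are independent, each with mean $\sum_{s\le t}v_{is}^2$. Also $Eh_{ij}(t)^4\le KT^2$. Therefore
$$E\omega_i(t)=(n-1)t,\qquad\mathrm{Var}\,\omega_i(t)\le K(nT^2+n^2T)\le KnT^2.\tag{A.6}$$

The summands of $Z_T$ are martingale differences with conditional variances $2\sum_i\omega_i(t-1)/(nT)^2$. By (A.6), the sum of these variances tends to one in $L^2$. Each summand has fourth moment at most $KE\|\mathbf H(t-1)\|_F^4/(nT)^4\le K/T^2$. The martingale central limit theorem applies. ∎

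### Proof of Lemma 2

Write $\kappa=\kappa_T$ and $\vartheta=\kappa k^{-1/4}$, so that $\vartheta^2=nk^{3/2}/T$. Under either hypothesis, each of $\vartheta$, $\vartheta^2$ and $\kappa\vartheta$ is $o(1+\kappa^2)$. Note also that $nk=\kappa\sqrt{nT}$.

*Step 1: the martingale remainder.* Summing the increments of $\boldsymbol\xi_i(t)'\mathbf m_{ij}(t)$ gives
$$\mathbf w_i'\mathbf v_j=\sum_t\{\mathbf u_{it}'\mathbf m_{ij}(t-1)v_{it}+p_{it}v_{jt}+\|\mathbf u_{it}\|^2v_{it}v_{jt}\}.$$
Together with Lemma 8(a), this yields for $i\ne j$
$$(\mathbf v_i-\mathbf w_i)'(\mathbf v_j-\mathbf w_j)=h_{ij}+\mathbf p_i'\mathbf p_j+e_{ij},$$
where
$$e_{ij}(t)=\sum_{s\le t}(\zeta_{ijs}v_{is}+\zeta_{jis}v_{js}+\gamma_{ijs}v_{is}v_{js}),$$
$$\zeta_{ijt}=a_{ijt}-\mathbf u_{it}'\mathbf m_{ij}(t-1)-p_{jt},\qquad\gamma_{ijt}=d_{ijt}-\|\mathbf u_{it}\|^2-\|\mathbf u_{jt}\|^2.$$
These coefficients are predictable. By (A.1) and Lemmas 7 and 8, $E\sum_t\zeta_{ijt}^2\le Kk^{3/2}$, $|\gamma_{ijt}|\le3$ and $\sum_t|\gamma_{ijt}|\le3k$.

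Let $\mathbf E(t)=(e_{ij}(t))$, with zero diagonal. Then $E\|\mathbf E(t)\|_F^2\le Kn^2k^{3/2}=KnT\vartheta^2$. Writing $\nabla$ for the increment at time $t$,
$$\langle\mathbf H,\mathbf E\rangle=\sum_t\langle\mathbf H(t-1),\nabla\mathbf E\rangle+\sum_t\langle\mathbf E(t-1),\nabla\mathbf H\rangle+\sum_t\langle\nabla\mathbf H,\nabla\mathbf E\rangle.$$

The first sum is a martingale with increments
$$2\sum_iv_{it}\sum_{j\ne i}h_{ij}(t-1)\zeta_{ijt}+\sum_{i\ne j}h_{ij}(t-1)\gamma_{ijt}v_{it}v_{jt}.$$
By the Cauchy–Schwarz inequality in each row, the conditional variance is at most $K\|\mathbf H(t-1)\|^2\sum_{i\ne j}(\zeta_{ijt}^2+\gamma_{ijt}^2)$. Insert the predictable indicator of $\{\|\mathbf H(t-1)\|\le L\sqrt{nT}\}$. By Lemma 1, this changes nothing outside an event of small probability when $L$ is large. The first sum is therefore $O_p(nT\vartheta)$.

The second sum is a martingale with variance at most $KnT^2\vartheta^2$.

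The third sum equals
$$2\sum_t\sum_iv_{it}^2\sum_{j\ne i}\zeta_{ijt}v_{jt}+\sum_t\sum_{i\ne j}\gamma_{ijt}v_{it}^2v_{jt}^2.$$
Its first part is a martingale. By the Cauchy–Schwarz inequality over $i$, its variance is at most $Kn^3k^{3/2}=Kn^2T\vartheta^2$. The second part has $L^1$ norm at most $3n^2k\le3nT\vartheta^2$. Altogether,
$$\|\mathbf E\|_F=O_p(\vartheta\sqrt{nT}),\qquad\langle\mathbf H,\mathbf E\rangle=O_p\{(\vartheta+\vartheta^2)nT\}.\tag{A.7}$$

*Step 2: the inverse Gram matrix.* On $\Omega_T$ we have $\hat{\mathbf v}_i=\mathbf v_i-\mathbf w_i-\mathbf f_i$. Here $f_{it}=\mathbf u_{it}'\boldsymbol\phi_i$ and $\boldsymbol\phi_i=(\mathbf g_{ii}^{-1}-\mathbf I)\boldsymbol\xi_i$, so $\|\boldsymbol\phi_i\|\le K\eta\|\boldsymbol\xi_i\|$. Let $\mathbf F$ have columns $\mathbf f_i$, and let $\hat{\mathbf H}=\mathrm{off}((\hat{\mathbf v}_i'\hat{\mathbf v}_j)_{i,j})$. Then $\hat{\mathbf H}=\mathbf H+\mathbf D$, where
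$$\mathbf D=\mathrm{off}(\mathbf P'\mathbf P)+\mathbf E+\tilde{\mathbf E},\qquad\tilde{\mathbf E}=\mathrm{off}(\mathbf F'\mathbf W+\mathbf W'\mathbf F+\mathbf F'\mathbf F-\mathbf F'\mathbf V-\mathbf V'\mathbf F).$$

The matrix $\mathbf F'\mathbf W+\mathbf W'\mathbf F+\mathbf F'\mathbf F$ has trace norm $O_p(\eta nk)$. Since $\mathbf f_i'\mathbf v_j=\boldsymbol\phi_i'\mathbf m_{ij}$, (A.5) gives $\|\mathbf F'\mathbf V\|_F=O_p(\eta nk)$.

Next, $\langle\mathbf H,\mathbf F'\mathbf V\rangle=\sum_i\boldsymbol\phi_i'\mathbf q_i$, where
$$\mathbf q_i=\sum_{j\ne i}h_{ij}\mathbf m_{ij}=\sum_t\sum_{j\ne i}\{h_{ij}(t-1)\mathbf u_{it}v_{jt}+\mathbf m_{ij}(t-1)v_{it}v_{jt}+\mathbf u_{it}v_{it}v_{jt}^2\}.$$
This is a sum of three martingales. Their second moments are at most $k\sum_jE\max_th_{ij}(t)^2\le4knT$, then $knT$, and then $Kkn^2$. Hence $E\|\mathbf q_i\|^2\le KknT$ and $\sum_i\boldsymbol\phi_i'\mathbf q_i=O_p(\eta nk\sqrt{nT})$. With Lemma 1 we obtain
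$$\|\tilde{\mathbf E}\|_F=O_p(\eta\kappa\sqrt{nT}),\qquad\langle\mathbf H,\tilde{\mathbf E}\rangle=O_p(\eta\kappa nT).\tag{A.8}$$

We also have $\|\mathbf P'\mathbf P\|_F\le\|\mathbf P\|_F^2=O_p(\kappa\sqrt{nT})$ and $\sum_i\|\mathbf p_i\|^4=O_p(\kappa^2T)$. Thus (A.7) and (A.8) give $\|\mathbf D\|_F=O_p(\kappa\sqrt{nT})$ and
$$\frac{\|\hat{\mathbf H}\|_F^2-\|\mathbf H\|_F^2}{2nT}=\frac{2\langle\mathbf H,\mathbf P'\mathbf P\rangle+\|\mathbf P'\mathbf P\|_F^2}{2nT}+o_p(1+\kappa^2)=J_\kappa(\mathbf A,\boldsymbol\Gamma)+o_p(1+\kappa^2).\tag{A.9}$$

*Step 3: the residual variances.* Put $1+\varepsilon_i=T/\|\hat{\mathbf v}_i\|^2$. On $\Omega_T$, $\|\hat{\mathbf v}_i\|^2=\|\mathbf v_i\|^2-\boldsymbol\xi_i'\mathbf g_{ii}^{-1}\boldsymbol\xi_i$. The variables $\|\mathbf v_i\|^2/T-1$ are independent and centered, with $L^3$ norm $O(T^{-1/2})$. Together with (A.5), this gives
$$\max_i|\varepsilon_i|=o_p(1),\qquad\sum_i\varepsilon_i^2=O_p(\vartheta^2),\qquad\sum_i\varepsilon_i=O_p(\vartheta+\vartheta^2).$$

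Now
$$T^2\sum_{i\ne j}\hat\rho_{ij}^2-\|\hat{\mathbf H}\|_F^2=\sum_{i\ne j}(\varepsilon_i+\varepsilon_j+\varepsilon_i\varepsilon_j)(h_{ij}^2+2h_{ij}D_{ij}+D_{ij}^2),$$
and $\max_i\omega_i\le\|\mathbf H\|^2=O_p(nT)$. The terms with $D_{ij}^2$ sum to $o_p(\kappa^2nT)$. Those with $h_{ij}D_{ij}$ sum to $O_p(\vartheta\kappa nT)$ by the Cauchy–Schwarz inequality.

For the terms with $h_{ij}^2$, we have $|\sum\varepsilon_i\varepsilon_jh_{ij}^2|\le\sum_i\varepsilon_i^2\omega_i=O_p(\vartheta^2nT)$. By (A.6),
$$\sum_i\varepsilon_i\omega_i=(n-1)T\sum_i\varepsilon_i+\sum_i\varepsilon_i(\omega_i-E\omega_i)=O_p\{(\vartheta+\vartheta^2)nT\}.$$
Hence
$$T^2\sum_{i\ne j}\hat\rho_{ij}^2=\|\hat{\mathbf H}\|_F^2+o_p\{(1+\kappa^2)nT\}.\tag{A.10}$$

*Step 4: conclusion.* We have
$$\|\mathbf H\|_F^2-n(n-1)T=2nTZ_T+\sum_t\sum_{i\ne j}(v_{it}^2v_{jt}^2-1).$$
The last sum has variance $O(n^3T)$, so it is $O_p(\vartheta nT)$. Also $n/(T-1)=O(\vartheta^2)$. Substituting (A.9) and (A.10) in (1) proves the lemma. ∎

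### Proof of Lemma 3

(a) Let $\tilde{\mathbf p}_i$ be the projection of $\mathbf p_i$ onto the centered ball of radius $\sqrt{k/2}$, and put $\tilde{\boldsymbol\Gamma}=(2/k)\tilde{\mathbf P}'\tilde{\mathbf P}$. By Lemma 8(b),
$$\|\mathbf p_i-\tilde{\mathbf p}_i\|^2\le(\|\mathbf p_i\|^2-k/2)_+\le|U_i|.$$
Since $E|U_i|\le Kk^{3/4}$, (A.2) gives $\|\boldsymbol\Gamma-\tilde{\boldsymbol\Gamma}\|_1=o_p(n)$.

The diagonal entries of $\tilde{\boldsymbol\Gamma}$ are at most one, so $\|\tilde{\boldsymbol\Gamma}\|_F\le n$. Raising them to one produces some $\mathbf C\in\mathcal E_n$. This leaves the inner product with $\mathbf A$ unchanged and changes the squared Frobenius norm by at most $n$. Now apply (A.3).

(b) Condition on $\mathcal F_0$, which is independent of the errors. The $T\times T$ matrices $\mathbf Y_i=\mathbf v_i\tilde{\mathbf p}_i'$ are then independent, and
$$\langle\mathbf H,\tilde{\mathbf P}'\tilde{\mathbf P}\rangle=\sum_{i\ne j}\langle\mathbf Y_i,\mathbf Y_j\rangle.$$
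Bessel's inequality gives $\|E\mathbf Y_i\|_F^2\le E\|\tilde{\mathbf p}_i\|^2\le k$. We bound the three parts of the Hoeffding decomposition of this sum.

- The mean is at most $n^2k$ in absolute value.
- With $\boldsymbol\Lambda_i=\sum_{j\ne i}E\mathbf Y_j$, we have $E(\mathbf v_i'\boldsymbol\Lambda_i\tilde{\mathbf p}_i)^2\le k\|\boldsymbol\Lambda_i\|_F^2\le n^2k^2$. So the linear part has variance at most $4n^3k^2$.
- Since $E\langle\mathbf Y_i,\mathbf Y_j\rangle^2\le k^2T$, the degenerate part has variance at most $2n^2k^2T$.

Hence
$$\frac{\kappa_T}{2n}\langle\mathbf A,\tilde{\boldsymbol\Gamma}\rangle=\frac{\langle\mathbf H,\tilde{\mathbf P}'\tilde{\mathbf P}\rangle}{nT}=O_p\Big(\frac{\kappa_T^2}k+\frac{\kappa_T}{\sqrt n}\Big).$$
Replacing $\tilde{\boldsymbol\Gamma}$ by $\boldsymbol\Gamma$ costs $o_p(\kappa_T)$.

(c) Here $\mathbf p_i=\mathbf L_i\mathbf v_i$, where $\mathbf L_i=(\mathbf u_{it}'\mathbf u_{is}1_{s<t})_{t,s}$ is $\mathcal F_0$-measurable. We have $\|\mathbf L_i\|_F^2\le k$, and Lemma 7(b) gives $\|\mathbf L_i\|^2\le K\sqrt k$. Thus, for $i\ne j$,
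$$E(\mathbf p_i'\mathbf p_j)^2=E\|\mathbf L_i'\mathbf L_j\|_F^2\le Kk^{3/2}.$$
Therefore $E\|\boldsymbol\Gamma\|_F^2\le K(n^2k^{-1/2}+n)$. ∎

### Proof of Lemma 4

The regressors are predictable for the filtration generated by the errors. If $\mathbf S$ is nonrandom, those of unit $i$ depend only on its own past errors. By (5), $\|\mathbf z_{it}\|\le\delta$ for large $T$, which gives (3).

In the second phase, each coordinate is exhausted within $\ell/k+1$ periods. This phase lasts $2\ell\ge\ell+k$ periods. As only one coordinate is active at a time, $\sum_t\mathbf z_{it}\mathbf z_{it}'=\mathbf I_{k-1}$ exactly. It follows that $\|T^{-1/2}\sum_t\mathbf z_{it}\|\le\sqrt{1-T_0/T}$. So Assumption 3 holds with $\mathbf B_i=\mathbf I$, and we may take $\eta=\sqrt{1-T_0/T}$ with $P(\Omega_T)=1$.

Put $\pi_{it}=\mathbf z_{it}'\sum_{s<t}\mathbf z_{is}v_{is}$, which equals $z_{ita}\chi$ in the notation of (5). Then
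$$(1+\eta)p_{it}=\pi_{it}+T^{-1}\sum_{s<t}v_{is},$$
so $E\|\mathbf p_i-\boldsymbol\pi_i\|^2=o(k)$. Lemma 8(b) uses only predictability and (A.1), so it applies with $\mathbf z_{it}$ in place of $\mathbf u_{it}$. It gives
$$E\big|\|\boldsymbol\pi_i\|^2-k/2\big|\le1+\delta^2k+Kk^{3/4}=o(k).\tag{A.11}$$

Let $\tau$ be the earlier of $T_0+r\ell$ and the period in which the last coordinate of unit $i$ is exhausted. For $t\le\tau$, the number $\pi_{it}$ lies between $0$ and $p^*_{it}$.

If the minimum in the first line of (5) equals its first argument, then $|\pi_{it}-p^*_{it}|\le\delta|z_{ita}|$. Otherwise a coordinate is exhausted. That happens at most $k-1$ times, and each time $|\pi_{it}-p^*_{it}|\le\delta^2$. Therefore
$$\sum_{t\le\tau}(\pi_{it}-p_{it}^*)^2\le2\delta^2k,\qquad\Big|\sum_{t\le\tau}(\pi_{it}^2-p_{it}^{*2})\Big|\le2\delta k.$$

After $\tau$, one of the two sequences vanishes identically. Since $\|\mathbf p_i^*\|^2=k/2$,
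$$\sum_{t>\tau}(\pi_{it}-p^*_{it})^2=\Big|\sum_{t>\tau}(\pi_{it}^2-p_{it}^{*2})\Big|\le\big|\|\boldsymbol\pi_i\|^2-k/2\big|+2\delta k.$$
All these bounds are uniform in $i$. With (A.11) they give $E\|\mathbf P-\mathbf P^*\|_F^2=o(nk)$, and (A.2) completes the proof. ∎

### Proof of Proposition 1

Let $F^+(\mathbf X)$ and $F^-(\mathbf X)$ be the maximum and minimum of $J_\kappa(\mathbf X,\cdot)$ over $\mathcal E_n$. Let $F_{\mathcal S}^\pm$ be the same extremes over the matrices $\mathbf C^\sigma$, $\sigma\in\mathcal S^n$. By Lemma 9,
$$|F^\pm(\mathbf X)-F^\pm_{\mathcal S}(\mathbf X)|\le\epsilon(\kappa\|\mathbf X\|+\kappa^2).\tag{A.12}$$
We use the semicircle law and the classical fact that $\|\mathbf G\|\to2$ in $L^2$.

*Existence.* By (A.12), it suffices to show that $b_n=EF_{\mathcal S}^+(\mathbf G)$ converges for each fixed $\mathcal S$. We adapt the comparison argument of Guerra and Toninelli (2002). Constraining the self-overlap is standard for vector spins; see Panchenko (2018).

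For configurations $\sigma,\tau$ of equal length, let $\mathbf Q(\sigma,\tau)$ be the average of the matrices $\sigma_i\tau_i'$. Then
$$\|\mathbf C^\sigma\|_F=n\|\mathbf Q(\sigma,\sigma)\|_F,\qquad E\langle\mathbf G,\mathbf C^\sigma\rangle\langle\mathbf G,\mathbf C^\tau\rangle=2n\|\mathbf Q(\sigma,\tau)\|_F^2.$$

In dimension $m$, the matrix $\mathbf Q(\sigma,\sigma)$ takes at most $(m+1)^{|\mathcal S|}$ values. By Gaussian concentration, the maximum of $J_\kappa$ at each fixed value is sub-Gaussian about its mean, with variance parameter at most $\kappa^2/(2m)$. So for some value $\mathbf Q_m$, the expected constrained maximum is at least $b_m-K\sqrt{\log m/m}$.

Let $n$ be a multiple of $m$. Consider configurations made of blocks $\sigma^j$ of length $m$, each with $\mathbf Q(\sigma^j,\sigma^j)=\mathbf Q_m$. On this set the quadratic term of $J_\kappa$ is constant. Compare $\langle\mathbf G,\mathbf C^\sigma\rangle$ with $\sum_j\langle\mathbf G^j,\mathbf C^{\sigma^j}\rangle$, where the $\mathbf G^j$ are independent GOE matrices of size $m$. The variances agree, and convexity gives
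$$2n\|\mathbf Q(\sigma,\tau)\|_F^2\le2m\sum_j\|\mathbf Q(\sigma^j,\tau^j)\|_F^2.$$
By Slepian's inequality, the first process has the larger expected maximum. Hence $b_n\ge b_m-K\sqrt{\log m/m}$.

For general $n$, discard fewer than $m$ coordinates. By (A.2) and (A.3) this costs $O(\sqrt{m/n})$. Thus $\liminf b_n\ge\limsup b_m$, and the limit exists.

*The bounds involving $\kappa$.* For $\mathbf C\in\mathcal E_n$, we have $|\langle\mathbf G,\mathbf C\rangle|\le n\|\mathbf G\|$ and $\|\mathbf C\|_F\le n$. So $\mu(\kappa)\le\kappa+\kappa^2/8$ and $F^-(\mathbf G)\ge-\kappa-o_p(1)$.

For bounds in the other direction we use an eigenprojection, following Montanari and Sen (2016). Let $\boldsymbol\Pi$ project onto the eigenvectors of the $m=\lceil\sqrt n\rceil$ largest eigenvalues of $\mathbf G$. These eigenvalues tend to 2, so $J_\kappa(\mathbf G,n\boldsymbol\Pi/m)\overset p\to\kappa$.

By orthogonal invariance, $\Pi_{ii}$ has the Beta$(m/2,(n-m)/2)$ law, so $E(n\Pi_{ii}/m-1)^2\le2/m$. Normalizing the columns of $\sqrt{n/m}\,\boldsymbol\Pi$ and using (A.2) gives $\mathbf C\in\mathcal E_n$ with $\|\mathbf C-n\boldsymbol\Pi/m\|_1=o_p(n)$. The variables $F^\pm(\mathbf G)$ are uniformly integrable, so $\mu(\kappa)\ge\kappa$. The same argument with the smallest eigenvalues gives
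$$EF^-(\mathbf G)\to-\kappa.\tag{A.13}$$

*The bounds involving $P_*$.* The matrices $\boldsymbol\sigma\boldsymbol\sigma'$ with $\boldsymbol\sigma\in\{\pm1\}^n$ show that $\mu(\kappa)\ge\kappa^2/8+P_*\kappa$.

Conversely, let $\mathbf C\in\mathcal E_n$ have $\|\mathbf C\|_F^2=n^2(1-d)$. Its largest eigenvalue is at least $n(1-d)$. Let $\mathbf b\mathbf b'$ be the corresponding rank-one term. Then $\mathbf C-\mathbf b\mathbf b'$ is positive semidefinite with trace at most $nd$, and $|b_i|\le1$.

With $\sigma_i=\mathrm{sgn}(b_i)$, we get $\|\boldsymbol\sigma-\mathbf b\|^2\le\sum_i(1-b_i^2)\le nd$. Hence $\|\mathbf C-\boldsymbol\sigma\boldsymbol\sigma'\|_1\le3n\sqrt d$, and
$$J_\kappa(\mathbf G,\mathbf C)-J_\kappa(\mathbf G,\boldsymbol\sigma\boldsymbol\sigma')\le\frac32\kappa\sqrt d\,\|\mathbf G\|-\frac{\kappa^2d}8\le\frac92\|\mathbf G\|^2.$$
The expectation of the right side tends to 18. ∎

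### Proof of Lemma 5

By (4) and (A.13), it suffices to show that $F^\pm(\mathbf A)-EF^\pm(\mathbf G)\overset p\to0$. We make three reductions.

First, truncate each $v_{it}$ at a level $L$, then center and standardize it. By Assumption 2, the $L^5$ norm of the change tends to zero uniformly as $L\to\infty$. By Lemma 6, so does the expected change of $\mathbf A$ in operator norm. We may therefore assume that the errors are uniformly bounded.

Second, by (A.12) we may replace $F^\pm$ by $F^\pm_{\mathcal S}$. We may also replace $\mathbf G$ by $\mathrm{off}(\mathbf G)$, since the diagonal only adds the centered variable $\kappa\,tr(\mathbf G)/(2n)$.

Third, $\pm F_{\mathcal S}^\pm(\mathbf X)$ is within $\beta^{-1}\log|\mathcal S|$ of
$$\psi(\mathbf X)=\frac1{\beta n}\log\sum_{\sigma\in\mathcal S^n}\exp\{\pm\beta nJ_\kappa(\mathbf X,\mathbf C^\sigma)\}.$$
So it suffices to treat $\psi$ for fixed $\beta>0$. Constants may now depend on $\beta$, $\kappa$ and $L$.

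We use Lindeberg's method. Write $\mathbf A=\sum_t\mathbf A_t$ with $\mathbf A_t=\mathrm{off}(\mathbf v_{\cdot t}\mathbf v_{\cdot t}')/\sqrt{nT}$. Replace the $\mathbf A_t$ one at a time by independent copies of $\mathrm{off}(\mathbf G)/\sqrt T$, which have the same mean and covariance.

Condition on all summands except the $t$-th, and let $\nu$ be the Gibbs measure on $\mathcal S^n$ that they define. Adding the $t$-th summand changes $\psi$ by $\varphi(1)/(\beta n)$, where
$$\varphi(\theta)=\log\int e^{\theta X(\sigma)}d\nu(\sigma),\qquad X(\sigma)=\pm\frac{\beta\kappa}2\langle\mathbf A_t,\mathbf C^\sigma\rangle.$$

We have $\|\mathbf C^\sigma\|_F\le n$. The Hanson–Wright inequality therefore gives $E\exp(|X(\sigma)|/s)\le2$ uniformly in $\sigma$, with $s=K\sqrt{n/T}\to0$. The same bound holds for the Gaussian summand. By Jensen's inequality, for $0\le\theta\le1$ and $j\in\{1,3\}$,
$$|\varphi^{(j)}(\theta)|\le8\int|X|^je^{|X|}d\nu\int e^{|X|}d\nu.$$
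By Hölder's inequality, the right side has $L^2$ norm $O(s^j)$.

The expectations of $\varphi'(0)$ and $\varphi''(0)$ are the same for the two kinds of summand. Taylor's formula thus gives
$$|E\psi(\mathbf A)-E\psi(\mathrm{off}(\mathbf G))|\le KTs^3/n=O(\sqrt{n/T}).$$
The Efron–Stein inequality gives
$$\mathrm{Var}\,\psi(\mathbf A)\le\sum_tE\{\psi(\mathbf A)-\psi(\mathbf A-\mathbf A_t)\}^2\le KTs^2/n^2=O(1/n).$$
Both bounds tend to zero. ∎

### Proof of Theorem 2

Here $n/T\to0$ and $nk=o(T)$. By Lemmas 1, 2 and 3(a), $RLM=Z_T+J_\kappa(\mathbf A,\mathbf C)+o_p(1)$ for a random $\mathbf C\in\mathcal E_n$. By Lemma 5, the middle term is within $o_p(1)$ of $[-\kappa,\mu(\kappa)]$. Under own feedback or strict exogeneity, Lemma 3 places it within $o_p(1)$ of $[0,\kappa^2/8]$ or $\{0\}$, respectively. Let $\Delta_T$ be the nearest point of the relevant set.

For the converse in (i), take $r=n$ in Section 5 and put $\mathbf A_0=\mathbf H(T_0)/\sqrt{nT}$. Lemma 6 gives $\|\mathbf A-\mathbf A_0\|=o_p(1)$. Since $\mathcal E_n$ is compact and connected, the range of $J_\kappa(\mathbf A_0,\cdot)$ is a closed interval. By Lemma 5, its endpoints tend in probability to $-\kappa$ and $\mu(\kappa)$.

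Choose a measurable minimizer $\mathbf C$ of $|J_\kappa(\mathbf A_0,\cdot)-\Delta|$ over $\mathcal E_n$, and let $\mathbf S=\mathbf C^{1/2}$. Lemmas 2 and 4, with (A.3), give $RLM=Z_T+\Delta+o_p(1)$.

For the converse in (ii), use instead the nonrandom matrix $\mathbf C=\rho\mathbf 1\mathbf 1'+(1-\rho)\mathbf I$, where $\rho\in[0,1]$ solves $\kappa^2\rho^2/8=\Delta$. Since $E\langle\mathbf A,\mathbf C\rangle^2\le2n$, we have $J_\kappa(\mathbf A,\mathbf C)\overset p\to\Delta$. Lemmas 2 and 4 again give the result. ∎

### Proof of Theorem 1

(i) We have $E\,tr\,\boldsymbol\Gamma\le2n$ and $\|\mathbf A\|=O_p(1)$. Hence $J_{\kappa_T}(\mathbf A,\boldsymbol\Gamma)=O_p(\kappa_T+\kappa_T^2)$, and Lemmas 1 and 2 apply.

(ii) Pass to a subsequence along which $\kappa_T\ge\kappa_0>0$ and $n/T\to c\ge0$.

If $c=0$, use $\lfloor\kappa_0\sqrt{T/n}\rfloor\le k$ regressors. Theorem 2(ii) supplies a design with $RLM\overset d\to N(\kappa_0^2/8,1)$.

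If $c>0$, take $\mathbf x_{it}=(1,t/T)'$. The residual cross-product matrix is then Wishart with identity scale and $T-2$ degrees of freedom. For such a matrix, Schott (2005) proves that
$$\sum_{i<j}\hat\rho_{ij}^2-\frac{n(n-1)}{2(T-2)}\overset d\to N(0,c^2).$$
By (1), $RLM\overset d\to N(c/2,1)$. In both cases the limiting rejection probability exceeds $\alpha$. ∎

### Proof of Theorem 3

Since $n=O(T)$, the hypothesis $\kappa_T\to\infty$ forces $k\to\infty$. Lemmas 1 and 2 give
$$RLM/\kappa_T^2=\|\boldsymbol\Gamma\|_F^2/(8n^2)+o_p(1).$$
The two upper bounds follow from Lemma 3(a) and (c). For attainment, apply Lemma 4 with $r=1$ and $\mathbf S=(1,\dots,1)$. ∎
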